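# A Short Proof of Koll's Uniform Strong Law for Random Lines

Claude

*Autonomous unpublished manuscript*

**Summary.** Koll proved that the average length cut from a planar figure by independent uniform random lines converges almost surely to its expectation, uniformly over any uniformly bounded class of figures whose rectifiable boundaries meet the lines in a bounded number of points. We give a short, self-contained proof by counting the crossings of the sample with a test line. The figures are never approximated, and rectifiability is not used. Under the same assumptions the expected uniform error is shown to be $O(n^{-1/2})$.

**Key words:** *integral geometry, random lines, Buffon's formula, uniform strong law.*

## Introduction

The area of a planar figure can be estimated from the lengths it cuts from random lines. When one sample serves for infinitely many figures, the estimates should converge uniformly. This is what the main result of Koll (1994), his Theorem 2.3, provides.

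Koll's proof approximates the figures. Crofton's formula for rectifiable curves bounds their perimeters, and a covering argument then bounds the number of grid squares that a boundary can meet. Each figure is enclosed between two unions of squares, thick and thin figures are treated separately, and two bracketing theorems from Pollard (1984) are applied. With a fixed sampling window the division into cases can be dropped, but the estimate of the area near the boundary remains. The other standard route is uniformity in weak convergence (Billingsley and Topsøe (1967); Ranga Rao (1962) for convex sets). It needs the same estimate, together with a general uniformity theorem.

The proof below needs no perimeter bound, no estimate near the boundary and no finite approximating class. It rests on a symmetry: the crossing point of a sample line $g$ and a test line $h$ lies on both. Viewed along $g$, the crossings inside a figure $D$ measure the length of $g\cap D$. Viewed along $h$, they are independent random points falling into a bounded number of intervals. Apart from basic integration theory, only the ordinary strong law of large numbers is assumed.

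The ingredients are classical. Measuring length by crossings goes back to Buffon, Crofton (1868) and Steinhaus (1930). Our Lemma 2.1 is the atomless case of the theorem of Glivenko (1933) and Cantelli (1933), with its usual proof. The closest argument I know is the Proposition in Steinerberger (2026). It integrates a bound on crossing errors over all test lines to compare the length of a deterministic set with the area of one domain; Korsky (2026) studies such errors for systems of chords. The step added here is to control all intervals of a test line at once, which controls all figures at once. I have not seen Koll's theorem proved this way.

Section 1 fixes the notation. The theorem is proved in section 2.1, and section 2.2 applies the same argument to random segments.

## 1. Preliminaries from integral geometry

Write a line as
$$h(p,\varphi)=\{(x,y):x\cos\varphi+y\sin\varphi=p\},\qquad p\in\mathbb R,\quad 0\le\varphi<\pi .$$
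The measure $dh=dp\,d\varphi$ is invariant under rigid motions (Santaló (1976)).

A *figure* is a Borel set. A uniformly bounded class of figures lies in a sampling window $K$, a compact convex set with interior points, such as Koll's square. Let $H$ be the set of lines meeting $K$, and let $L$ be its measure, so that $0<L<\infty$. A random line is *uniformly distributed* if it has the law $dh/L$ on $H$.

For a line or segment $g$, let $\sigma(g,D)$ be the length of $g\cap D$, and let $n(g,\partial D)$ be the number of points of $g\cap\partial D$. Put $\chi_A(g,h)=1$ if $g$ and $h$ are not parallel and meet at a point of the set $A$, and $\chi_A(g,h)=0$ otherwise.

We need one geometric fact, Buffon's formula:
$$\sigma(g,D)=\frac12\int_H\chi_D(g,h)\,dh,\qquad D\subset K. \tag{1}$$
To verify it, integrate over all lines, since those outside $H$ contribute nothing, and use invariance to place $g$ on the $x$-axis. The line $h(p,\varphi)$ meets this axis at $p/\cos\varphi$. The integral in $p$ is therefore $|\cos\varphi|\,\sigma(g,D)$, and $\int_0^\pi|\cos\varphi|\,d\varphi=2$.

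## 2. Uniform strong laws obtained by counting crossings on a test line

Let $g_1,g_2,\dots$ be independent uniformly distributed lines. For a line $h$ and a Borel set $A$, put
$$e_n(h,A)=\frac1n\sum_{i=1}^n\chi_A(g_i,h)-\mathrm E\,\chi_A(g_1,h),\qquad \Delta_n(h)=\sup_I|e_n(h,I)|,$$
where $I$ runs over all intervals of $h$, including single points. The error $e_n(h,A)$ is additive in $A$ and depends only on $A\cap h$. Also $0\le\Delta_n\le1$.

The function $\Delta_n$ is jointly measurable in $h$ and the sample. Indeed, give $h$ the coordinate $t=-x\sin\varphi+y\cos\varphi$. The indicator of any interval is a pointwise limit of indicators of open intervals with rational ends, so the supremum may be restricted to this countable family.

**LEMMA 2.1** (Glivenko, Cantelli). *For each fixed line $h$, $\Delta_n(h)\to0$ a.s.*

**PROOF.** A given point lies on $g_1$ with probability zero. Hence the measure $A\mapsto\mathrm E\,\chi_A(g_1,h)$, whose total mass is at most 1, has no atoms. Cut $h$ into intervals $I_1,\dots,I_m$, each of mass at most $1/m$. Any interval lies between two unions of these pieces that differ by at most two pieces, so
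$$\Delta_n(h)\le\frac2m+\sum_{k=1}^m|e_n(h,I_k)|.$$
The sum tends to zero a.s. by the strong law of large numbers, and $m$ is arbitrary. *q.e.d.*

### 2.1. The convergence theorem

**THEOREM 2.1.** *Let $g_1,g_2,\dots$ be independent uniformly distributed lines, and let $\mathcal D$ be a class of figures in $K$. Suppose there is $N<\infty$ such that*
$$\text{for each }D\in\mathcal D,\qquad n(g_1,\partial D)\le N\quad a.s. \tag{2}$$
*Then*
$$R_n:=\sup_{D\in\mathcal D}\Big|\frac1n\sum_{i=1}^n\sigma(g_i,D)-\mathrm E\,\sigma(g_1,D)\Big|\to0\quad a.s.,\qquad n\to\infty .$$

**PROOF.** Fix $D\in\mathcal D$. By (2), almost every $h\in H$ meets $\partial D$ in at most $N$ points. The components of $h\cap D$ are bounded intervals whose left ends are distinct points of $\partial D$. So there are at most $N$ of them, and additivity gives
$$|e_n(h,D)|\le N\Delta_n(h)\quad\text{for almost every }h\in H.$$
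By (1) and Fubini's theorem,
$$\frac1n\sum_{i=1}^n\sigma(g_i,D)-\mathrm E\,\sigma(g_1,D)=\frac12\int_He_n(h,D)\,dh .$$
Both relations hold for every sample and every $D\in\mathcal D$. Therefore
$$R_n\le\frac N2\int_H\Delta_n(h)\,dh. \tag{3}$$
By Lemma 2.1 and Fubini's theorem, with probability one $\Delta_n(h)\to0$ for almost every $h$. Since $\Delta_n\le1$ and $L<\infty$, the right side of (3) tends to zero by bounded convergence. *q.e.d.*

This contains Koll's Theorem 2.3. He assumes rectifiable boundaries and
$$\sup_i\sup_{D\in\mathcal D}n(g_i,\partial D)\le N .$$
His bound implies (2), even if it is only known to hold with positive probability: if (2) failed for some $D$, then almost surely some $g_i$ would meet $\partial D$ in more than $N$ points. Taking figures to be Borel also loses nothing. Under his bound, replacing a figure by its closure changes no $\sigma(g_i,D)$ and does not enlarge the boundary.

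The rest of the paper gives consequences of the theorem and its proof.

**COROLLARY 2.1.** *The conclusion of Theorem 2.1 holds for the class of all convex figures in $K$.*

**PROOF.** A line meeting the boundary of a convex figure in more than two points is a supporting line. There are at most two such lines in each direction, so (2) holds with $N=2$. *q.e.d.*

**COROLLARY 2.2.** *Under the assumptions of Theorem 2.1,*
$$\mathrm E\,R_n\le NL\sqrt{\frac{\pi}{2n}},$$
*with outer expectation if $R_n$ is not measurable.*

**PROOF.** Let $F_n$ be the empirical distribution function of $n$ independent variables with continuous distribution function $F$. The Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Massart (1990), states that
$$\mathrm P\big(\sqrt n\,\|F_n-F\|_\infty>u\big)\le2e^{-2u^2},\qquad u>0.$$
Integration gives $\mathrm E\|F_n-F\|_\infty\le\sqrt{\pi/(2n)}$. For fixed $h$, apply this to the coordinates of the points $g_i\cap h$, which exist a.s. Then use $\Delta_n(h)\le2\|F_n-F\|_\infty$ in (3). *q.e.d.*

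**REMARK.** The expectation in the theorem is taken under the common law of the $g_i$, as the strong law for a single figure requires. Koll also works with means conditional on the line meeting the closed convex hull $C$ of $D$. Their empirical counterpart is $\sum_{i\le n}\sigma(g_i,D)/M_n(D)$, where $M_n(D)$ counts the lines among $g_1,\dots,g_n$ that meet $C$, and $0/0=0$. Under (2), this too converges a.s., uniformly in $D$, to $\mathrm E(\sigma(g_1,D)\mid g_1\cap C\ne\emptyset)$.

To see this, let $K$ lie within distance $r$ of the origin, and cut the parameter rectangle $[-r,r]\times[0,\pi)$ into $m\times m$ equal cells. The lines meeting $C$ fill the region between the graphs of two $r$-Lipschitz functions of $\varphi$. These graphs meet at most $6m$ cells, of total probability $O(1/m)$. The strong law for the cells therefore gives $M_n(D)/n\to\mathrm P(g_1\cap C\ne\emptyset)$ a.s., uniformly in $D$. For figures of diameter at least $\varepsilon$, this probability is at least $2\varepsilon/L$ by (1), so Theorem 2.1 gives uniform convergence of the quotients. For the other figures, both means lie in $[0,\varepsilon]$.

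### 2.2. Estimating areas with random segments

The same proof handles the estimator of Koll's Theorem 2.4 and Corollary 2.2. He quotes its unbiasedness; we secure it by an explicit margin around the figures. Write $F_A$ for the area of $A$.

**THEOREM 2.2.** *Let $s_1,s_2,\dots$ be independent segments of length $l$, each with a uniform centre in $K$ and an independent uniform direction. Suppose that $K$ contains every point within distance $l/2$ of a figure of $\mathcal D$. Suppose also that there is $J<\infty$ such that, for each $D\in\mathcal D$, the set $s_1\cap D$ has at most $J$ components a.s. Then*
$$\sup_{D\in\mathcal D}\Big|\frac{F_K}{nl}\sum_{i=1}^n\sigma(s_i,D)-F_D\Big|\to0\quad a.s.$$

**PROOF.** Because of the margin, the point at any fixed position along $s_1$ falls in $D$ with probability $F_D/F_K$. Thus $\mathrm E\,\sigma(s_1,D)=lF_D/F_K$.

Describe a segment by its line $h(p,\varphi)$ and the coordinate $t$ of its centre. For fixed $\varphi$, the pair $(p,t)$ gives rotated Cartesian coordinates of the centre. Segments centred outside $K$ miss $D$. Hence, for almost all $(p,\varphi,t)$, the segment meets $D$ in at most $J$ intervals.

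By Fubini's theorem, for almost every $h$ there is a $t$ such that all the segments centred at $t+kl$, $k\in\mathbb Z$, have this property. They cover $h$, and at most $2+l^{-1}\operatorname{diam}K$ of them meet $K$. So $h\cap D$ has at most $N=J(2+l^{-1}\operatorname{diam}K)$ components.

Formula (1) holds for segments. So does Lemma 2.1, since a given point lies on $s_1$ with probability zero. The proof of Theorem 2.1, from its first display on, now applies with $s_i$ in place of $g_i$. *q.e.d.*
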